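# Decomposable Submodular Maximization with Limited Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated submodular maximization, a server looks for a set that maximizes a sum of functions held by different clients. Existing algorithms either assume that the clients are similar or may call on the same client many times. We determine the best approximation ratio when the clients are arbitrarily different and each takes part at most $p$ times.

Consider monotone submodular functions on $n$ elements, with integer values and a known bound $U$ on their sum, under any matroid constraint. We give a polynomial-time algorithm that visits the clients one at a time, in $p$ passes of arbitrary order, with messages of $O(n\log^2(nU))$ bits. Its approximation ratio in expectation is
$$O\Big(1+\frac{\log n}{p\log\log n}\Big).$$
We prove that this ratio is optimal up to a constant factor when $U\ge n$ and there are at least $\log n$ clients. The lower bound holds under a cardinality constraint, even if the server decides who participates and when, computation is unlimited, and messages have $2^{n^{1-\varepsilon}}$ bits for a fixed $\varepsilon>0$. It rests on a new construction of submodular functions that are small on exponentially many large, overlapping sets.

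## 1 Introduction

For a set function $f:2^E\to\mathbb R_+$, write $f(e\mid S)=f(S\cup\{e\})-f(S)$. The function is *submodular* if $f(e\mid S)\ge f(e\mid S')$ whenever $S\subseteq S'$ and $e\notin S'$. It is *monotone* if these marginal values are nonnegative. A *decomposable* submodular function is a sum $F=\sum_{i=1}^N f_i$ of submodular components on a common ground set $E$ of size $n$. A component may have no short description, so it can be consulted only while its owner is available.

**Example 1.1 (Public Projects).** A planner funds $k$ of $n$ projects, and resident $i$ has value $f_i(S)$ for the funded set $S$ (Papadimitriou et al., 2008). Residents answer a survey once, whenever they like. The questions may depend on earlier answers, but nobody can be asked a follow-up question on a later day.

**Example 1.2 (Streamed Objectives).** A summary must serve the users of many data sources. The sources are too large to be stored together, so they are loaded one after another. Only a small state survives from one source to the next.

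**Participation in the federated setting.** Rafiey (2024) introduced federated maximization of decomposable submodular functions under a matroid constraint. His federated continuous greedy algorithm samples a few clients in each round. It reaches a $1-1/\mathrm e$ fraction of the optimum, minus an error that grows with the heterogeneity of the clients. His full-gradient and discrete algorithms avoid this error, but may need the same client in every round.

He also points out that the server controls neither the clients' devices nor the distribution of their data. Indeed, a device in a large system often takes part only once (Kairouz et al., 2021). We ask what can be guaranteed when the clients are unrelated *and* rarely return.

**Problem definition and setting.** Client $i$ holds a monotone submodular function $f_i$ with $f_i(\emptyset)=0$. Any client weights are absorbed into the $f_i$. The server and the clients know a matroid $\mathcal M=(E,\mathcal I)$, and the goal is to approximate
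$$\mathrm{OPT}=\max_{S\in\mathcal I}\Big\{F(S)=\sum_{i=1}^N f_i(S)\Big\}.$$
In each round the server writes to some of the clients, and each of them replies with one message. At the end the server outputs $S\in\mathcal I$. A protocol has *ratio* $\alpha\ge1$ if $\mathbb E F(S)\ge\mathrm{OPT}/\alpha$ on every input. To count bits, we assume that the $f_i$ are integer-valued and that a bound $U\ge F(E)$ is known.

**Constraints.** Three aspects of a protocol matter here.

1. *Participation.* No client sends more than $p$ messages.
2. *Schedule.* Our algorithm accepts the clients of each pass in adversarial order. Our lower bound lets the server schedule them adaptively, one at a time or in groups.
3. *Communication.* Messages must be bounded, since otherwise each client could send its entire function.

**Our contributions.** Let $\lambda=\ln n/\ln\ln n$.

- We give a polynomial-time algorithm with ratio $O(1+\lambda/p)$ for every matroid and any number of clients. Its messages have $O(n\log^2(nU))$ bits (Section 3). In particular, one visit per client gives ratio $O(\log n/\log\log n)$. The best earlier worst-case bound in terms of $n$ that we know for one visit is $O(\sqrt n\log n)$.

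- We construct monotone submodular functions that are small on every member of a prescribed family and large on sets that mostly avoid the family. The members need only have small higher-order intersections. Their pairwise intersections may be far larger than the rank (Section 4).

- We prove that every protocol with $p$ participations has ratio $\Omega_\varepsilon(1+\lambda/p)$, if $N\ge\lambda$, $U\ge n$ and messages have at most $2^{n^{1-\varepsilon}}$ bits. For $N\ge n$, we also show that a constant number of parallel rounds forces ratio $n^{\Omega(1)}$ (Section 5). Thus, at constant participation, visiting clients in sequence is exponentially better than querying them in parallel.

### 1.1 Related Work

**Federated, sketching and online algorithms.** Tran et al. (2026) decentralize federated continuous greedy. Low-adaptivity algorithms (Balkanski et al., 2019) give a constant ratio with polylogarithmically many participations. Sparsification (Rafiey and Yoshida, 2022; Kenneth and Krauthgamer, 2024; Bao et al., 2026) reduces the number of components, but the retained components must remain available.

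With one visit, each client can send the sketch of Goemans et al. (2009), which gives the ratio $O(\sqrt n\log n)$ mentioned above. Sketches of polynomial size must lose a polynomial factor in general (Balcan and Harvey, 2011), although accurate ones exist for maximum coverage (Bateni et al., 2017). No-regret algorithms (Streeter and Golovin, 2008) serve each client with a different set, whereas we need one set for all.

Our algorithm borrows geometrically growing commitments from online selection and covering (Awerbuch et al., 1996; Alon et al., 2009; Gupta and Levin, 2020). It keeps one solution per weight scale, as Crouch and Stubbs (2014) do.

**Lower bounds on interaction.** Balkanski and Singer (2018) prove a nearly logarithmic lower bound on rounds of value queries. It does not apply here, because a client can examine its own function without limit. Assadi and Khanna (2018) and Feldman et al. (2020) distribute the elements among the players, rather than the components. Dobzinski and Vondrák (2013) prove a constant-factor communication lower bound for public projects.

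Our communication argument hides a subinstance among decoys, following Alon et al. (2015) and Assadi (2017). The main difficulty is to make the resulting functions submodular. The closest construction is that of Balcan and Harvey (2011), whose low-value sets must overlap little compared with the rank. We remove this restriction using the idea behind Razborov's (1985) approximation method, together with a robust sunflower argument in the style of Rossman (2014) and Alweiss et al. (2021).

## 2 Preliminaries

We delete the loops of $\mathcal M$, so that $F(\{e\})\le\mathrm{OPT}$ for all $e$. The case $\mathrm{OPT}=0$ is trivial, so we assume $\mathrm{OPT}\ge1$.

**Multilinear extension and rounding.** For $x\in[0,1]^E$, let $\widehat F(x)$ be the expected value of $F$ on a set that contains each $e$ independently with probability $x_e$. Suppose $x$ is given as a convex combination of independent sets. Swap rounding then finds, in polynomial time and without evaluating $F$, a random $S\in\mathcal I$ with $\mathbb EF(S)\ge\widehat F(x)$ (Chekuri et al., 2010).

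**Tokens.** Fix an integer $Q$. A *token* is a copy of an element. A set of tokens is *independent* if it can be split into $Q$ classes, each of which is a copy of an independent set of $\mathcal M$. This defines a matroid, and a splitting can be found in polynomial time (Edmonds, 1965). An independent token set *spans* $e$ if adding a new token of $e$ makes it dependent.

Given a token set $X$, keep each token independently with probability $1/Q$. Let $R(X)\subseteq E$ be the set of elements with a kept token. Define
$$H_i(X)=\mathbb E f_i(R(X)),\qquad H=\sum_iH_i,\qquad \partial_i(e\mid X)=\mathbb E f_i(e\mid R(X)).$$
As $X$ grows, $H_i(X)$ does not decrease and $\partial_i(e\mid X)$ does not increase. Adding $u$ new tokens of $e$ raises $H_i$ by exactly $(1-(1-1/Q)^u)\,\partial_i(e\mid X)$. Hence, for $0\le u\le Q$,
$$\frac{u}{2Q}\,\partial_i(e\mid X)\le H_i(X+u\cdot e)-H_i(X)\le\frac uQ\,\partial_i(e\mid X).\tag{1}$$
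Monotonicity and submodularity also give, for every $O\subseteq E$,
$$f_i(O)\le H_i(X)+\sum_{e\in O}\partial_i(e\mid X).\tag{2}$$
Suppose $X$ is independent, and let $x_e$ be its number of tokens of $e$ divided by $Q$. Then $\Pr[e\in R(X)]\le x_e$. So swap rounding turns $X$ into $S\in\mathcal I$ with $\mathbb EF(S)\ge H(X)$.

**Janson's inequality.** Let $\mathcal G$ be a finite family of nonempty sets, and select each point independently with probability $\pi$. Put
$$\mu=\sum_{A\in\mathcal G}\pi^{|A|},\qquad \Delta=\sum_{(A,B)\in\mathcal G^2:\ A\cap B\neq\emptyset}\pi^{|A\cup B|}.$$
The probability that no member of $\mathcal G$ is entirely selected is at most $\exp(-\mu^2/(2\Delta))$ (Janson et al., 2000, Theorem 2.14).

## 3 Sequential Federated Bidding

Adding up the marginal values reported by the clients is not enough. A client may report a large value for many elements that are substitutes, and it is gone by the time the server chooses among them.

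We therefore show each client a collection of tentative purchases, called *bids*. The client prices each bid on top of those before it, so its payments remain justified whichever bids are eventually bought. A bid that collects enough payment is bought and replaced by a larger one.

**Parameters.** Let $L\ge 2$ be the least integer with $L^{L-1}\ge32n$, and put $Q=L^{L-1}$. Then $L=\Theta(\lambda)$ and $Q=O(nL)$. We assume $p\le L$; if more passes are available, we use only $L$ of them.

The *scales* are the powers of two in the interval $(1/(96nL),\,2U]$. Their number is $J=O(\log(nU))$. Each client takes $m=64nJL$ local steps per visit.

**Algorithm description.** There is one *pair* $a=(e,c)$ for each element $e$ and scale $c$, and the pairs have a fixed order. A pair is *live* or *retired*. A live pair has an account and a level $h\ge0$. Its bid consists of $\beta_a$ tokens of $e$, where $\beta_a=0$ if $h=0$ and $\beta_a=L^{h-1}$ otherwise.

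Each scale $c$ has a *bin* $B_c$, which is an independent set of tokens. Every token in $B_c$ has weight $c$.

> **Algorithm 1: Sequential Federated Bidding**
>
> 1. Set $Y_0=\emptyset$ and all $B_c=\emptyset$. Every pair is live, with level $0$ and account $0$.
> 2. For each pass $s=1,\dots,p$:
>    - When client $i$ arrives, the server sends it the current state. The client performs the following *step* $m$ times and returns the state.
>      - For each live pair $a=(e,c)$, let $X_a$ consist of $Y_{s-1}$ and the bids of the live pairs before $a$. Estimate $g_a=\partial_i(e\mid X_a)$ by the mean $\tilde g_a$ of $m^2$ independent samples.
>      - Add $\tilde g_a/m$ to the account of each live pair $a$.
>      - Process in turn each live pair $a=(e,c)$ whose account is at least $c$. Reset its account to $0$. *Buy* as many of its $\beta_a$ tokens as can be added to $B_c$ while keeping $B_c$ independent. If $B_c$ now spans $e$, retire $a$. Otherwise *promote* it by one level.
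>    - After the last client, reset all accounts to $0$ and lower every positive level by one. Let $Y_s$ be a maximum-weight independent subset of the union of $Y_{s-1}$ and the tokens bought in this pass.
> 3. With probability $1/2$ let $Y=Y_p$. Otherwise choose $Y$ uniformly from $Y_0,\dots,Y_{p-1}$. Apply swap rounding to $Y$.

At level $L$ the bid has $Q$ tokens, so after the purchase the bin spans the element. Levels therefore never exceed $L$.

The analysis uses the total purchase and the total sampling error:
$$A=\frac1Q\sum_c c\,|B_c|,\qquad \mathrm{Err}=\frac1m\sum_{\text{steps}}\ \sum_{a\text{ live}}|\tilde g_a-g_a|.$$
The first lemma shows that purchases represent real value.

**Lemma 3.1 (Certified value).** In every execution, $A\le4H(Y_p)+2\,\mathrm{Err}$.

The optimum can exceed the purchases for two reasons. Payments to unsuccessful bids are wasted, which costs a factor of $L$, the growth rate of the bids. A valuable element may also have to climb through all the levels, which costs another $O(L)$. These two losses add, and the choice $L^L\approx n$ balances them.

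**Lemma 3.2 (Bounding the optimum).** In every execution,
$$\tfrac{13}{16}\,p\cdot\mathrm{OPT}\le\sum_{s=0}^{p-1}H(Y_s)+8LA+2\,\mathrm{Err}.$$

**Theorem 3.3.** Let $\mathcal M$ be any matroid. Let the $f_i$ be integer-valued monotone submodular functions with $f_i(\emptyset)=0$ and $F(E)\le U$. For every $p\ge 1$ and any order of the clients in each pass, Algorithm 1 returns $S\in\mathcal I$ with
$$\mathbb EF(S)\ge\frac{\min\{p,L\}}{128L}\,\mathrm{OPT}.$$
Each message has $O(n\log^2(nU))$ bits. Each visit takes time polynomial in $n$ and $\log U$, given value and independence oracles.

The proofs are in Appendix A.

## 4 Submodular Functions with Many Low-Value Sets

For the lower bound, a client must hold more relevant information than it can send. We give it exponentially many *dips*, which are sets on which its function is small. Let $(D_v)_{v\in\mathcal V}$ be a finite family of subsets of $E$. Write $D_I=\bigcap_{v\in I}D_v$, with $D_\emptyset=E$.

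**Construction.** Fix integers $k,w\ge1$ and $K\ge2$, and put $\rho=12w^2K^2$. Let $\mathrm{Sym}_j$ be the space of real homogeneous polynomials of degree $j$ in $K$ variables, and let $q=\dim\mathrm{Sym}_w\le K^w$.

Choose linear forms $\ell_v$, $v\in\mathcal V$, whose coefficients are jointly algebraically independent over $\mathbb Q$. For $|I|\le w$ put
$$\ell_I=\prod_{v\in I}\ell_v,\qquad V_I=\ell_I\cdot\mathrm{Sym}_{w-|I|}\subseteq\mathrm{Sym}_w.$$
The subspace $V_I$ represents the intersection $D_I$. For a subspace $W\subseteq\mathrm{Sym}_w$, define
$$\mathcal A(W)=\{I:|I|\le w,\ V_I\subseteq W\},\qquad \mathrm{cl}(W)=\bigcup_{I\in\mathcal A(W)}D_I.$$
With $\varphi(u)=2u-u^2$, our function is
$$f(S)=\min_W\Big\{|S\setminus\mathrm{cl}(W)|+k\,\varphi\big(\dim W/q\big)\Big\}.\tag{3}$$

If $\mathrm{cl}$ preserved intersections, $f$ would be submodular by the usual uncrossing argument. It does not, because we ignore intersections of more than $w$ dips. The next lemma limits this defect, however many dips there are. The strict concavity of $\varphi$ then pays for it.

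**Lemma 4.1 (Few minimal members).** For every subspace $W$ and every $1\le j\le w$, the family $\mathcal A(W)$ has at most $\rho^j$ inclusion-minimal members of size $j$.

**Theorem 4.2.** Suppose that $|D_I|\le k\rho^{-3w}$ whenever $|I|=w+1$. Then the function (3) is monotone and submodular, $q^2f$ is integer-valued, and:

1. $0\le f(S)\le\min\{|S|,k\}$ for every $S$.
2. $f(D_v)\le2kw/K$ for every $v$.
3. $f(O)\ge k/2$ for every set $O$ of size $k$ such that $|O\cap D_I|\le k(3\rho)^{-|I|}$ whenever $1\le|I|\le w$.

The proofs are in Appendix B.

## 5 Lower Bound in the Federated Setting

Fix $\varepsilon\in(0,1)$ and let $n$ be sufficiently large in terms of $\varepsilon$. Let $N,T\ge2$ satisfy
$$(NT)^T\le n^{\varepsilon/1000}.\tag{4}$$
Messages are strings of $b\le2^{n^{1-\varepsilon}}$ bits. We hide a good solution that is described by $T$ layers of symbols, so that a round of communication uncovers at most one layer.

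**Parameters.** Put $w=4T$, $K=8NT^2$ and $\rho=12w^2K^2$. Let $d$ be a prime in $[\rho^7,2\rho^7]$. Put
$$k=\lfloor n/d^{2T}\rfloor,\qquad M=4^{\lceil n^{1-\varepsilon}\rceil},\qquad \Sigma=\mathbb F_d^2.$$
The ground set is $[k]\times\Sigma^T$, padded to size $n$ with elements that all functions ignore. We call the first coordinate the *row*. The constraint is $|S|\le k$.

**The hidden solution.** For $t=1,\dots,T$, draw $x_t,y_t\in\mathbb F_d^k$ uniformly and independently. Let $C_t(r)=(x_t(r),y_t(r))\in\Sigma$. The hidden solution is
$$O=\{(r,C_1(r),\dots,C_T(r)):r\in[k]\}.$$

**The clients' inputs.** Client $i\in[N]$ receives a complete $M$-ary tree of depth $T$. Every internal node and every edge has a label in $\mathbb F_d^k$. A uniformly random root-to-leaf path, chosen independently for each client, is its *true path*. The $t$-th edge of this path has label $x_t$, and the upper endpoint of that edge has label $y_t-ix_t$. All other labels are uniform and independent.

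The client is not told its true path. The labels of any one tree are uniform, mutually independent, and independent of that path.

In row $r$, a node with label $z$ defines the line $\{(x,\,ix+z(r)):x\in\mathbb F_d\}$ of slope $i$. An edge below this node with label $x$ defines the point $(x(r),\,ix(r)+z(r))$ on the line. A node $v$ of depth $t$ thus has an *address* in $\Sigma^t$ in each row, formed by the points on the path from the root to $v$. The points on the true path are $C_1(r),\dots,C_T(r)$.

For an internal node $v$ of depth $t$, let $D_v$ consist of the elements $(r,a_1,\dots,a_T)$ such that

- $(a_1,\dots,a_t)$ is the address of $v$ in row $r$, and
- $a_{t+1}$ is not on the line of $v$ in row $r$.

For a leaf $v$, define $D_v$ by the first condition alone. The true leaf then has $D_v=O$.

Call a tree *good* if, for every $2\le j\le w+1$, the sets $D_v$ of any $j$ distinct nodes have a common element in at most $2kd^{-(j-1)}$ rows. If the tree of client $i$ is good, let $f_i$ be the function (3) whose dips are the sets $D_v$ of its internal nodes. Otherwise let $f_i=0$.

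**Lemma 5.1 (Good trees).** With probability at least $3/4$, all $N$ trees are good.

Lines of different slopes through $C_t(r)$ meet nowhere else. An element outside $O$ therefore lies in a dip on the true path of every client but at most one.

**Lemma 5.2 (Value gap).** Every $f_i$ is monotone and submodular, and $F(S)\le2k+N|S\cap O|$ whenever $|S|\le k$. If all trees are good, then $F(O)\ge Nk/2$.

Two clients can find $C_1$ by intersecting their root lines. Until they have done so, they cannot tell which of their $M$ subtrees describes the next layer.

**Lemma 5.3 (One layer per round).** Suppose the clients are given their trees. Every protocol with fewer than $T$ rounds that outputs a set $S$ of size at most $k$ satisfies
$$\mathbb E|S\cap O|\le k\big(d^{-2}+T\sqrt{Nb/M}\big).$$

**Theorem 5.4.** Fix $\varepsilon\in(0,1)$, let $n$ be sufficiently large, and let $N,T\ge2$ satisfy (4). Every randomized protocol for $N$ clients with fewer than $T$ rounds and client messages of $b\le 2^{n^{1-\varepsilon}}$ bits has ratio at least $N/8$. This holds already for a cardinality constraint and integer-valued functions with $F(E)\le n$.

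If each of $N$ clients speaks at most $p$ times, then at most $pN$ rounds contain a message. This gives the matching bound for Theorem 3.3.

**Corollary 5.5.** Fix $\varepsilon\in(0,1)$, let $n$ be sufficiently large, and let $U\ge n$. Consider protocols with client messages of $b\le 2^{n^{1-\varepsilon}}$ bits.

1. If $N\ge\lambda$, every protocol with at most $p$ participations per client has ratio at least $\max\{1,\ \varepsilon\lambda/(64000p)\}$. So whenever $b$ is large enough for Algorithm 1, the optimal ratio is
$$\Theta_\varepsilon\Big(1+\frac{\log n}{p\log\log n}\Big).$$
2. If $N\ge n$ and $T\ge2$, every protocol with fewer than $T$ rounds has ratio at least $n^{\varepsilon/(1000T)}/(16T)$.

The proofs are in Appendix C.

**Remark 5.6.** The lower bounds let the server read individual messages, so they also hold when it sees only their sums. Algorithm 1 reveals each client's update of the state, and we claim no privacy guarantee for it.

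## 6 Conclusions and Future Work

For monotone components under a matroid constraint, and in the parameter range of Corollary 5.5, the optimal ratio with $p$ participations per client is $\Theta(1+\log n/(p\log\log n))$. Control of the schedule, unlimited local computation and messages of $2^{n^{1-\varepsilon}}$ bits together improve it by at most a constant factor.

We have not optimized the constants, and our analysis does not approach $1-1/\mathrm e$ for large $p$. It remains open whether the same trade-off is attainable when the server sees only aggregates over large groups of clients, and what the trade-off is for non-monotone components.

## A Proof of the Guarantee for Algorithm 1 (Theorem 3.3)

**Quick overview.** We split the history of each pair into *attempts*, which are the periods between resets of its account. An attempt lies within one pass, and the bid is constant during it. An attempt of $(e,c)$ is *successful* if the account reaches $c$, and then it ends in a promotion or a retirement. Otherwise it *fails* at the end of the pass.

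At most $p-1$ demotions of a pair occur before the last step. A pair therefore has at most $L+p-1$ promotions and at most $L+p\le2L$ successful attempts. It has at most $p$ failed attempts.

Since $\tilde g_a\le f_i(\{e\})\le\mathrm{OPT}$, a successful attempt overshoots $c$ by at most $\mathrm{OPT}/m$. The total overshoot $\omega$ of all pairs thus satisfies
$$\omega\le nJ\cdot2L\cdot\mathrm{OPT}/m=\mathrm{OPT}/32.\tag{5}$$

### A.1 Certified Value

*Proof of Lemma 3.1.* In a maximum-weight independent subset of a token set, the tokens of weight at least $c$ span all tokens of that set with weight at least $c$. By induction on $s$, the tokens of weight at least $c$ in $Y_s$ span all tokens of weight at least $c$ bought so far. Since $B_c$ is independent, $Y_p$ has at least $|B_c|$ tokens of weight at least $c$. Consecutive scales differ by a factor of two, so the total weight of $Y_p$ satisfies
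$$\mathrm{wt}(Y_p)\ge\sum_c\frac c2|B_c|=\frac{QA}2.\tag{6}$$

Let $Z_s$ be the set of tokens of $Y_p$ bought in the first $s$ passes. Discarded tokens never return, so $Z_{s-1}\subseteq Y_{s-1}$.

Consider a step of client $i$ in pass $s$. For each live pair $a$, let $u_a\le\beta_a$ be the number of tokens of $Y_p$ that are bought at the end of the current attempt of $a$. These tokens belong to $Z_s\setminus Z_{s-1}$.

Add them to $Z_{s-1}$ in the order of the pairs. When $a$ is reached, the current set has no more tokens of any element than $X_a$ has. So (1) gives
$$H_i(Z_s)-H_i(Z_{s-1})\ge\sum_a\frac{u_a}{2Q}\,g_a.$$
Divide by $m$ and sum over all steps. Each client takes $m$ steps per pass, so the left side sums to $H(Y_p)$. On the right side, replacing $g_a$ by $\tilde g_a$ changes the sum by at most $\mathrm{Err}/2$. A token of weight $c$ was bought by an attempt in which $\sum\tilde g_a/m\ge c$. Hence
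$$H(Y_p)\ge\frac{\mathrm{wt}(Y_p)}{2Q}-\frac{\mathrm{Err}}2.$$
Combining this with (6) proves the lemma. ∎

### A.2 Bounding the Optimum

*Proof of Lemma 3.2.* Let $O$ be optimal. In a step of client $i$ in pass $s$, let $X$ consist of $Y_{s-1}$ and all current bids, and put $\gamma_e=\partial_i(e\mid X)$. By (2) and (1),
$$f_i(O)\le H_i(Y_{s-1})+\sum_{a\text{ live}}\frac{\beta_a}Q\,g_a+\sum_{e\in O}\gamma_e.$$
Dividing by $m$ and summing over all steps gives
$$p\cdot\mathrm{OPT}\le\sum_{s=0}^{p-1}H(Y_s)+P+\mathrm{Err}+\sum_{e\in O}\Gamma_e,\tag{7}$$
where
$$P=\sum_{\text{steps}}\sum_{a\text{ live}}\frac{\beta_a\tilde g_a}{Qm},\qquad \Gamma_e=\sum_{\text{steps}}\frac{\gamma_e}m.$$

**Bounding $P$.** Assign the cost $c\beta_a/Q$ to each attempt of $a=(e,c)$. Then $P$ is at most $\omega$ plus the total cost. Attempts at level $0$ cost nothing. The others fall into three groups.

*Promotions.* An attempt that ends in a promotion buys its whole bid. These attempts cost at most $A$ in total.

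*Failures and retirements at a level $h\ge2$.* Charge such an attempt to the latest earlier promotion of the same pair from $h-1$ to $h$. It costs $L$ times as much as that promotion. After the attempt the pair is retired or at level $h-1$, so no promotion is charged twice. These attempts cost at most $LA$ in total.

*Failures and retirements at level $1$.* A pair has at most one of these per pass. A pair $(e,c)$ that reaches level $1$ has collected at least $c$ within a single pass, so $c\le F(\{e\})\le\mathrm{OPT}$. Such scales sum to at most $2\,\mathrm{OPT}$. The total cost is at most $2pn\,\mathrm{OPT}/Q\le p\,\mathrm{OPT}/16$.

Therefore
$$P\le(L+1)A+p\,\mathrm{OPT}/16+\omega.\tag{8}$$

**Bounding $\Gamma_e$.** Let $c(e)$ be the smallest scale for which the pair $(e,c(e))$ is never retired. It exists because the largest scale exceeds $U$, so no attempt at that scale succeeds.

This pair has $g_a\ge\gamma_e$ in every step, and it makes at most $3L$ attempts. Thus $\Gamma_e$ is at most $3Lc(e)$ plus the overshoot and the sampling error of this pair.

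Let $O_c$ be the set of $e\in O$ for which $(e,c)$ is retired. The final bin $B_c$ spans every element of $O_c$. A set with $Q$ tokens of each element of $O_c$ is independent, so $|B_c|\ge Q|O_c|$.

For each $e\in O$, either $e\in O_{c(e)/2}$, or $c(e)$ is the smallest scale, which is at most $1/(48nL)$. Hence
$$\sum_{e\in O}c(e)\le\frac1{48L}+2\sum_cc\,|O_c|\le\frac1{48L}+2A.$$
Since $\mathrm{OPT}\ge1$, we obtain
$$\sum_{e\in O}\Gamma_e\le6LA+\mathrm{OPT}/16+\omega+\mathrm{Err}.\tag{9}$$
Substituting (8), (9) and (5) into (7), and using $7L+1\le8L$, proves the lemma. ∎

### A.3 Putting Everything Together: Proof of Theorem 3.3

Each sample lies in $[0,f_i(\{e\})]$. Conditionally on the past, $\mathbb E|\tilde g_a-g_a|\le f_i(\{e\})/m$. Summing over steps and pairs gives
$$\mathbb E\,\mathrm{Err}\le\frac{p\,nJ\,\mathrm{OPT}}m=\frac{p\,\mathrm{OPT}}{64L}.$$
By Lemmas 3.1 and 3.2,
$$\tfrac{13}{16}\,p\,\mathrm{OPT}\le\sum_{s=0}^{p-1}H(Y_s)+32L\,H(Y_p)+17L\,\mathrm{Err}.$$
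Take expectations and use $17/64\le5/16$ and $p\le L$:
$$\frac{p\,\mathrm{OPT}}2\le32L\cdot\mathbb E\Big[\frac1p\sum_{s=0}^{p-1}H(Y_s)+H(Y_p)\Big]=64L\cdot\mathbb EH(Y).$$
Swap rounding gives $\mathbb EF(S)\ge\mathbb EH(Y)$, which proves the guarantee.

For each of the $nJ$ pairs, the state records its status, its level and its account. It also records how many of the pair's tokens are in the bin, are in $Y_{s-1}$, and were bought in the current pass. Between steps, accounts are multiples of $m^{-3}$ below $2U$. Each pair thus needs $O(\log(nU))$ bits. Finally, $m$, $Q$ and $J$ are polynomial in $n$ and $\log U$, which gives the running time. ∎

## B Proofs for the Construction (Theorem 4.2)

### B.1 Few Minimal Members

*Proof of Lemma 4.1.* Put $\kappa=\rho/3=4w^2K^2$, and suppose there are more than $\rho^j$ minimal members of size $j$. Split $\mathcal V$ into $j$ classes uniformly at random. A given $j$-set has one index in each class with probability $j!/j^j\ge3^{-j}$. So for some splitting, the family $\mathcal F$ of minimal members with one index in each class has more than $\kappa^j$ members.

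Choose an inclusion-maximal set $I_0$ that is contained in more than $\kappa^{j-|I_0|}$ members of $\mathcal F$. The empty set has this property, and no set of size at least $j$ has it. Hence $h=j-|I_0|\ge1$. Let
$$\mathcal G=\{I\setminus I_0:I_0\subseteq I\in\mathcal F\}.$$
Every member of $\mathcal G$ has one index in each of the $h$ classes that $I_0$ misses. By maximality of $I_0$, a nonempty set $Z$ lies in at most $\kappa^{h-|Z|}\le|\mathcal G|\kappa^{-|Z|}$ members of $\mathcal G$.

We claim that the products $\ell_G$, $G\in\mathcal G$, span $\mathrm{Sym}_h$. Color the indices independently and uniformly with $K$ colors. Prescribe one color for each of the $h$ classes, and select an index if it receives the color prescribed for its class. In Janson's inequality, $\mu=|\mathcal G|K^{-h}$ and
$$\Delta\le\sum_{G\in\mathcal G}\ \sum_{\emptyset\ne Z\subseteq G}|\mathcal G|\,\kappa^{-|Z|}K^{|Z|-2h}=\mu^2\big((1+K/\kappa)^h-1\big)\le\mu^2\,\frac{2wK}\kappa.$$
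The probability that no member of $\mathcal G$ is entirely selected is therefore at most
$$\exp(-\kappa/(4wK))=\mathrm e^{-wK}<K^{-w}.$$
There are $K^h\le K^w$ prescriptions. Hence there is a coloring under which every prescription is realized by a member of $\mathcal G$.

Substitute for each $\ell_v$ the variable named by its color. The products $\ell_G$ then include every monomial of degree $h$. So some minor of order $\dim\mathrm{Sym}_h$ of their coefficient matrix is a nonzero integer polynomial in the coefficients of the $\ell_v$. It does not vanish at algebraically independent values, which proves the claim.

Products of forms in $\mathrm{Sym}_h$ and $\mathrm{Sym}_{w-j}$ span $\mathrm{Sym}_{w-|I_0|}$. The claim thus gives
$$V_{I_0}=\sum_{G\in\mathcal G}V_{I_0\cup G}\subseteq W.$$
So $I_0\in\mathcal A(W)$. But $I_0$ is a proper subset of a minimal member, a contradiction. ∎

### B.2 Putting Everything Together: Proof of Theorem 4.2

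Monotonicity and the integrality of $q^2f$ are immediate from (3).

**The three bounds.** Taking $W=0$ and $W=\mathrm{Sym}_w$ gives item 1. Taking $W=V_{\{v\}}$ gives item 2, because $\varphi(u)\le2u$ and
$$\frac{\dim\mathrm{Sym}_{w-1}}{\dim\mathrm{Sym}_w}=\frac w{K+w-1}\le\frac wK.$$
For item 3, the choice $W=\mathrm{Sym}_w$ costs $k$. For any other $W$ we have $\emptyset\notin\mathcal A(W)$. The set $\mathrm{cl}(W)$ is the union of the $D_I$ over the minimal members of $\mathcal A(W)$. So Lemma 4.1 gives
$$|O\cap\mathrm{cl}(W)|\le\sum_{j=1}^w\rho^j\,k(3\rho)^{-j}\le k/2,$$
and $W$ costs at least $k/2$.

**Submodularity.** Let $W$ and $W'$ attain the minimum in (3) for $S$ and $S'$. Put $X=\mathrm{cl}(W)$ and $X'=\mathrm{cl}(W')$. Checking one element at a time shows that
$$|(S\cup S')\setminus(X\cup X')|+|(S\cap S')\setminus(X\cap X')|\le|S\setminus X|+|S'\setminus X'|.$$
Use the subspace $W+W'$ for $S\cup S'$, and the subspace $W\cap W'$ for $S\cap S'$. We have $\mathrm{cl}(W+W')\supseteq X\cup X'$.

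Let $a$ and $a'$ be the codimensions of $W\cap W'$ in $W$ and in $W'$. Then $W\cap W'$ has codimension $a+a'$ in $W+W'$. The identity
$$\varphi(u+y)+\varphi(u+y')-\varphi(u)-\varphi(u+y+y')=2yy'$$
now yields
$$f(S\cup S')+f(S\cap S')\le f(S)+f(S')+\big|(X\cap X')\setminus\mathrm{cl}(W\cap W')\big|-\frac{2kaa'}{q^2}.\tag{10}$$

If one of $W,W'$ contains the other, the last two terms vanish. Otherwise $aa'\ge1$, and we bound the third term as follows.

An element of $X\cap X'$ lies in $D_{I\cup I'}$ for some minimal members $I$ of $\mathcal A(W)$ and $I'$ of $\mathcal A(W')$. If $|I\cup I'|\le w$, then $V_{I\cup I'}\subseteq V_I\cap V_{I'}\subseteq W\cap W'$, and the element lies in $\mathrm{cl}(W\cap W')$. If $|I\cup I'|>w$, then $|D_{I\cup I'}|\le k\rho^{-3w}$ by hypothesis.

By Lemma 4.1, each of the two families has at most $2\rho^w$ minimal members. Therefore
$$\big|(X\cap X')\setminus\mathrm{cl}(W\cap W')\big|\le4\rho^{2w}\cdot k\rho^{-3w}\le\frac{2k}{K^{2w}}\le\frac{2k}{q^2}.$$
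By (10), $f$ is submodular. ∎

## C Proof of the Lower Bound (Theorem 5.4)

Since $N,T\ge2$, we have $\rho=12288N^2T^6\le(NT)^{11}$ and $d\le(NT)^{78}$. By (4),
$$d^{6T}\le n^{\varepsilon/2},\qquad kd^{-w}\ge\tfrac12n^{1-\varepsilon/2},\qquad T\le\ln n,\qquad N\le n.\tag{11}$$

### C.1 The Instance

*Proof of Lemma 5.1.* Fix $j$ distinct nodes of one tree, where $2\le j\le w+1$. If one is a proper ancestor of another, their sets are disjoint. This is because the address of the descendant continues on the line of the ancestor.

Otherwise, the paths from the root to these nodes form a subtree with $j$ leaves. Suppose the $j$ sets share an element in row $r$. Then the $j$ addresses are prefixes of one string. So at every node of the subtree, all outgoing subtree edges have the same label in coordinate $r$.

The number of children minus one, summed over the internal nodes of the subtree, equals $j-1$. This event therefore has probability $d^{-(j-1)}$, independently for different rows.

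By the Chernoff bound, it occurs in more than $2kd^{-(j-1)}$ rows with probability at most
$$\exp(-kd^{-w}/3)\le\exp(-n^{1-\varepsilon/2}/6).$$
The number of choices of a client and a set of nodes is at most
$$N(2M^T)^{w+1}=\exp\big(O(n^{1-\varepsilon}\ln^2n)\big).$$
A union bound proves the lemma for large $n$. ∎

*Proof of Lemma 5.2.* Consider a good tree. A row has $d^{2T}=d^{w/2}$ elements, so any $w+1$ dips share at most $2kd^{-w/2}\le k\rho^{-3w}$ elements. Theorem 4.2 therefore applies.

Next apply goodness to $j\le w$ internal nodes together with the true leaf. It shows that their dips have at most $2kd^{-j}\le k(3\rho)^{-j}$ common elements in $O$. Hence $f_i(O)\ge k/2$.

For the upper bound, let $P_i$ be the union of the $T$ dips on the true path of client $i$. Subadditivity and Theorem 4.2 give
$$f_i(S)\le|S\setminus P_i|+T\cdot\frac{2kw}K=|S\setminus P_i|+\frac kN.$$
This inequality also holds when $f_i=0$.

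Take $(r,a_1,\dots,a_T)\notin O$, and let $t$ be the first position with $a_t\ne C_t(r)$. In row $r$, the true nodes of depth $t-1$ define $N$ lines through $C_t(r)$. Their slopes are distinct because $N\le d$. So $a_t$ lies on at most one of them, and the element lies outside $P_i$ for at most one $i$. Summing over $i$ gives $F(S)\le|S|+N|S\cap O|+k$. ∎

### C.2 Round Elimination

*Proof of Lemma 5.3.* We may assume that every client speaks in every round and sees all messages of earlier rounds. Keep $N,k,d,M$ and $b$ fixed, and consider the same input distribution at every depth $t\ge1$.

Let $\mathrm{val}(t,j)$ be the largest value of $\mathbb E|S\cap O|/k$ that a $j$-round protocol with $|S|\le k$ achieves at depth $t$. By averaging, public and private coins do not increase it. Without communication, each element is in $O$ with probability $d^{-2}$ at depth $1$, so $\mathrm{val}(1,0)=d^{-2}$. It suffices to prove
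$$\mathrm{val}(t+1,j+1)\le\mathrm{val}(t,j)+\sqrt{Nb/M}.\tag{12}$$

Take a deterministic protocol with $j+1$ rounds at depth $t+1$. For client $i$, let

- $X_i$ be its tree;
- $\sigma_i\in[M]$ be the first step of its true path;
- $Y_i$ be the subtree below that step;
- $Z_i$ be its first message.

Put $\Pi=(C_1,\sigma_1,\dots,\sigma_N)$ and $Z=(Z_1,\dots,Z_N)$. The tuple $G=(Y_1,\dots,Y_N,C_2,\dots,C_{t+1})$ is an instance of depth $t$, independent of $\Pi$.

Given $(\Pi,G)$, the trees $X_i$ are independent, and the law of $X_i$ depends only on $(\Pi,Y_i)$. By subadditivity of entropy, the mutual information therefore satisfies
$$I(Z;G\mid\Pi)\le\sum_iI(Z_i;Y_i\mid\Pi)=\sum_iI(Z_i;Y_i\mid C_1,\sigma_i).$$

Let $\Lambda_i$ consist of the root label and the $M$ top edge labels of $X_i$. Let $Y_{i,1},\dots,Y_{i,M}$ be the subtrees below these edges. The variables $\sigma_i,\Lambda_i,Y_{i,1},\dots,Y_{i,M}$ are mutually independent, and $C_1$ is a function of $(\sigma_i,\Lambda_i)$. Hence
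$$I(Z_i;Y_i\mid C_1,\sigma_i)\le I(Z_i,\Lambda_i;Y_i\mid\sigma_i)=\frac1M\sum_{u=1}^MI(Z_i;Y_{i,u}\mid\Lambda_i)\le\frac bM.$$
Thus $I(\Pi,Z;G)\le Nb/M$. By Pinsker's inequality, the joint law of $(\Pi,Z)$ and $G$ is within total variation distance $\sqrt{Nb/M}$ of the product of its marginals.

We now define a $j$-round protocol for an instance $G$ of depth $t$.

1. Draw $(\Pi,Z)$ from its marginal law using public coins.
2. Client $i$ privately draws $X_i$ from its conditional law given $(\Pi,Y_i,Z_i)$. If this condition has probability zero, it chooses $X_i$ arbitrarily.
3. Run the original protocol from its second round, with first-round messages $Z$, to obtain $S$.
4. Output $\{(r,a_2,\dots,a_{t+1}):(r,C_1(r),a_2,\dots,a_{t+1})\in S\}$.

Each $Z_i$ is a function of $X_i$. So in the original experiment, given $(\Pi,Z,G)$, the $X_i$ are independent and have exactly the laws used in step 2. The two experiments are therefore within total variation distance $\sqrt{Nb/M}$.

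The new output has at most $k$ elements, and it meets the hidden solution of $G$ in exactly $|S\cap O|$ elements. Since $|S\cap O|/k\in[0,1]$, inequality (12) follows. ∎

### C.3 Putting Everything Together: Proof of Theorem 5.4

Each $f_i$ is determined by the tree of client $i$. So Lemma 5.3 applies to any protocol with fewer than $T$ rounds that is run on these functions. We have $d^2\ge2N$ and $b\le\sqrt M$. By (11), for large $n$ the lemma gives $\mathbb E|S\cap O|\le k/N$.

Lemma 5.2 then gives $\mathbb EF(S)\le3k$. On the other hand, Lemmas 5.1 and 5.2 give $\mathbb E\,\mathrm{OPT}\ge3Nk/8$. The ratio is therefore at least $N/8$.

Finally, multiply every $f_i$ by $q^2$, which does not affect the argument. The functions become integer-valued, and $F(E)\le NkK^{2w}\le kd^{2T}\le n$. ∎

*Proof of Corollary 5.5.* A protocol for $N$ clients gives one for any $N_0\le N$ clients. The remaining clients hold the zero function, and the server simulates them. Rounds in which only simulated clients speak can be removed.

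For item 1, put $N_0=\lfloor\varepsilon\lambda/(4000p)\rfloor$. If $N_0<2$, the stated bound equals $1$. Otherwise, the protocol for $N_0$ clients has fewer than $T=pN_0+1$ rounds. Since $T\le\varepsilon\lambda/2000\le\ln n$,
$$(N_0T)^T\le T^{2T}\le\exp\Big(\frac{\varepsilon\lambda}{1000}\ln\ln n\Big)=n^{\varepsilon/1000}.$$
Theorem 5.4 gives ratio at least $N_0/8\ge\varepsilon\lambda/(64000p)$. The matching upper bound is Theorem 3.3.

For item 2, put $N_0=\lfloor n^{\varepsilon/(1000T)}/T\rfloor$. If $N_0<2$, the bound is below $1$. Otherwise (4) holds for $N_0$ and $T$, and Theorem 5.4 gives ratio at least $N_0/8\ge n^{\varepsilon/(1000T)}/(16T)$. ∎
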